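\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.0in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tow}{tow}
\newcommand{\PP}{\mathbb{P}^{n}_{++}}

\begin{document}

\title{On the non-elementary complexity of the damped Riemannian Newton method with polynomial retractions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We show that the choice of retraction can change the number of iterations of the damped Riemannian Newton method from logarithmic to a tower of exponentials. We study, in exact arithmetic, the method of Bortoloti, Fernandes and Ferreira, which applies an Armijo rule with parameter $\sigma\in(0,1/2)$ to the squared norm of the vector field. The problem is one of their test problems: minimizing $\ln\det P+\tr P^{-1}$ over $n\times n$ positive definite matrices. With the exponential map, the number of iterations is logarithmic in the data. With the standard second-order retraction, and with every other polynomial retraction, there is an open set of initial points from which it is at least a tower of twos. The height is $n$ if $2\le n\le 1/(2\sigma)$, and $\Omega(\log n)$ for fixed $\sigma$. For the second-order retraction we also prove a $3n$-fold exponential upper bound, when $n\le1/(8\sigma)$ and $P_0\succeq I$. For the same retraction, an angle test with parameter $\theta$ lowers the worst case to $\theta^{-\Theta(n)}$, when $3\le n\le 1/(2\sigma)$, $0<\theta\le\min\{\sigma,(100n)^{-2}\}$ and the initial eigenvalues lie in $[1,\theta^{-5/4}]$.
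\end{abstract}

\noindent
{\bf Keywords:} Riemannian Newton Method $\cdot$ Retraction $\cdot$ Iteration Complexity $\cdot$ Lower Bound $\cdot$ Positive Definite Matrices.
\medskip

\noindent
{\bf AMS Subject Classification:} 90C30, 49M15, 65K05, 65Y20.

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%
Early versions of Newton's method on Riemannian manifolds moved along geodesics \cite{Gabay1982,Smith1994}. Geodesics are often costly, and the exponential map is now routinely replaced by a retraction \cite{Adler2002,Absil2008}. The theory gives good reasons for doing so. Local quadratic convergence holds with any retraction \cite{Absil2008}. Under Lipschitz-type conditions on the pullbacks of the cost, the retraction enters the first-order complexity bounds for gradient and trust-region methods only through the constants \cite{Boumal2019}. On the cone of positive definite matrices, a standard choice is the second-order retraction $R_PV=P+V+\frac12VP^{-1}V$, which is cheap and never leaves the cone; see \cite{Jeuris2012,Lin2020}.

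To find a singularity of a vector field $X$ from a distant initial point, Bortoloti, Fernandes, Ferreira and Yuan \cite{BFFY} damped the Newton step by an Armijo search on the merit function $\frac12\|X\|^2$. Bortoloti, Fernandes and Ferreira \cite{BFF} extended this method to general retractions. They also introduced a modified method, which takes a gradient step whenever the Newton direction fails an angle test with parameter $\theta$. Their convergence theorems are asymptotic and do not distinguish between retractions, but their experiments do. On the function $\ln\det P+\tr P^{-1}$, the damped method with the second-order retraction left some instances unsolved because the stepsize became too small, whereas the modified method solved them all \cite[Section 5.3]{BFF}. This raises two questions. How good can a quantitative version of their theorems be? And how much does the angle test gain?

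Several negative results on Newton's method are known. With a line search on the residual, it may converge to a nonstationary point at which the Jacobian is singular \cite{Powell1970,Byrd2004}. It may need almost $\varepsilon^{-2}$ iterations to reach accuracy $\varepsilon$ on a specially built nonconvex function \cite{Cartis2010}. On certain polynomial systems in $n$ variables it needs about $2^{n-1}$ iterations per bit of a singular solution \cite[Section 7]{Esparza2010}. None of these mechanisms applies to $\ln\det P+\tr P^{-1}$. Up to constants, this function is a Gaussian negative log-likelihood, and its Riemannian Hessian is positive definite everywhere. We know of no earlier lower bound of tower type for the damped Newton method on a geodesically convex problem.

We answer both questions for this test problem. With the exponential map, the damped method reaches accuracy $\varepsilon$ in $O(\log(nM/\varepsilon))$ iterations if the initial eigenvalues lie in $[1/M,M]$ (Theorem~\ref{th:exp}). With the second-order retraction, there is an open set of initial points from which it needs a tower of twos of iterations to bring $\|X\|$ below $7/8$ (Theorem~\ref{th:tower} and Corollary~\ref{cor:tower}). The height is $n$ for $2\le n\le1/(2\sigma)$, where $\sigma$ is the Armijo parameter, and it is $\Omega(\log n)$ for fixed $\sigma$. The initial eigenvalues lie in an interval that depends only on $\sigma$. For the value $\sigma=10^{-3}$ used in \cite{BFF}, the effect is already visible at $P_0=\diag(10^2,10^3,10^4)$: at most $68$ iterations give accuracy $10^{-6}$ with the exponential map, while more than $10^{24}$ are needed with the retraction. A polynomial retraction of higher order still admits a tower of the same height (Theorem~\ref{th:poly}).

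For the second-order retraction we complement these bounds as follows. If $n\le1/(8\sigma)$ and $P_0\succeq I$, the method does converge, within a $3n$-fold exponential number of iterations (Theorem~\ref{th:upper}). Any angle test with $\theta>0$ removes the tower and gives a bound $(2nM/\theta)^{O(n)}$ for fixed $\sigma$ and accuracy (Theorem~\ref{th:angleupper}). However, $\theta^{2-n}$ iterations may still be needed if $3\le n\le1/(2\sigma)$ and $\theta\le\min\{\sigma,(100n)^{-2}\}$ (Theorem~\ref{th:anglelower}). All the results concern exact arithmetic.

Section~\ref{sec:prel} fixes the notation and states the problem. Section~\ref{sec:exp} reduces the method to a recursion on eigenvalues and treats the exponential map. The main results are proved in Section~\ref{sec:main}. Section~\ref{sec:ex} applies them to a $3\times3$ matrix and to random initial points, and Section~\ref{sec:concl} contains final remarks.

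%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prel}
%%%%%%%%%%%%%%%%%%%%%%%%%%
Let $\PP$, with $n\ge2$, be the cone of symmetric positive definite $n\times n$ matrices, with the metric $\langle U,V\rangle=\tr(VP^{-1}UP^{-1})$ at $P$. The covariant derivative of a vector field $X$ is
\[
\nabla X(P)V=X'(P)V-\tfrac12\left(VP^{-1}X(P)+X(P)P^{-1}V\right),
\]
where $X'$ is the Euclidean derivative, and $\grad f(P)=Pf'(P)P$; see \cite[Section 4]{BFFY}. We use retractions of the form
\begin{equation}\label{eq:R}
R_PV=P^{1/2}\,r\big(P^{-1/2}VP^{-1/2}\big)\,P^{1/2}.
\end{equation}
The choice $r(u)=e^u$ gives the exponential map.

\begin{definition}
The map \eqref{eq:R} is a \emph{polynomial retraction} if $r$ is a polynomial that is positive on $\mathbb R$ and satisfies $r(0)=r'(0)=1$. The \emph{second-order retraction} is the one with $r(u)=1+u+u^2/2$.
\end{definition}

Every Taylor polynomial of $e^u$ of positive even degree defines a polynomial retraction.

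Iterated exponentials are denoted by $\tow_0(s)=s$ and $\tow_{h+1}(s)=2^{\tow_h(s)}$. Given $\sigma\in(0,1/2)$, define
\begin{equation}\label{eq:sizes}
n_1=n,\qquad b_\ell=\lceil2\sigma n_\ell\rceil,\qquad n_{\ell+1}=n_\ell-b_\ell ,
\end{equation}
and let $h_\sigma(n)$ be the first $h$ with $n_{h+1}=0$. Since $1+2\sigma n_{\ell+1}\ge(1-2\sigma)(1+2\sigma n_\ell)$, we have
\begin{equation}\label{eq:height}
h_\sigma(n)\ge\frac{\ln(1+2\sigma n)}{-\ln(1-2\sigma)},\qquad\text{and}\qquad h_\sigma(n)=n\quad\text{if }2\sigma n\le1 .
\end{equation}

The problem studied in the paper is to minimize $f(P)=\ln\det P+\tr P^{-1}$, which is the function $f_1$ of \cite{BFF}. Equivalently, we seek the singularity of
\begin{equation}\label{eq:X}
X(P)=\grad f(P)=P-I .
\end{equation}
Here $\nabla X(P)V=\frac12(VP^{-1}+P^{-1}V)$ is self-adjoint and positive definite at every $P$. The unique solution of the Newton equation $X(P)+\nabla X(P)V=0$ is $V=P-P^2$. The merit function $\varphi=\frac12\|X\|^2$ has gradient $\grad\varphi(P)=I-P^{-1}$.

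%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Complexity with the exponential map}\label{sec:exp}
%%%%%%%%%%%%%%%%%%%%%%%%%%
In this section we state the method, rewrite it in terms of eigenvalues, and show that it is fast along geodesics. For the field \eqref{eq:X}, Algorithm 3 of \cite{BFF} reads as follows.

\medskip\hrule
\begin{algorithm}\label{alg}
{\bf Damped Newton method with angle parameter $\theta$}
\smallskip\hrule
\begin{description}
\item[Step 0.] Fix $\sigma\in(0,1/2)$, $\theta\in[0,1]$ and $P_0\in\PP$. Let $k=0$.
\item[Step 1.] Stop if $P_k=I$. Let $V_k=P_k-P_k^2$. If the test
\begin{equation}\label{eq:test}
\langle\grad\varphi(P_k),V_k\rangle\le-\theta\,\|\grad\varphi(P_k)\|\,\|V_k\|
\end{equation}
fails, replace $V_k$ by $-\grad\varphi(P_k)$.
\item[Step 2.] Let $\alpha_k$ be the largest $\alpha\in\{1,1/2,1/4,\dots\}$ such that
\begin{equation}\label{eq:armijo}
\varphi(R_{P_k}(\alpha V_k))\le\varphi(P_k)+\sigma\alpha\langle\grad\varphi(P_k),V_k\rangle .
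\end{equation}
\item[Step 3.] Let $P_{k+1}=R_{P_k}(\alpha_kV_k)$, increase $k$ by one and return to {\bf Step 1}.
\end{description}
\hrule
\end{algorithm}
\medskip

For $\theta=0$ the test always holds, and we obtain the \emph{damped Newton method}, Algorithm 2 of \cite{BFF}. For $\theta>0$ we speak of the \emph{modified method}. A step is a \emph{Newton step} if \eqref{eq:test} holds, and a \emph{gradient step} otherwise. We call $1,1/2,1/4,\dots$ \emph{dyadic}, and we call $\alpha$ \emph{acceptable} if it satisfies \eqref{eq:armijo}. If the algorithm stops, the sequence is continued by $I$. Note that $\|X(P_k)\|$ is nonincreasing.

All iterates are diagonal in an eigenbasis of $P_0$, so each eigenvalue can be followed along the iteration. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $P$ and $\Lambda$ the largest one. Put $x(\lambda)=1-1/\lambda$ and $e(\lambda)=x(\lambda)^2$. With $g=\grad\varphi(P)$ and $V=P-P^2$,
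\begin{equation}\label{eq:norms}
E:=\|X(P)\|^2=-\langle g,V\rangle=\sum_ie(\lambda_i),\qquad \|g\|^2=\sum_i\frac{e(\lambda_i)}{\lambda_i^2},\qquad\|V\|^2=\sum_i\lambda_i^2e(\lambda_i).
\end{equation}
Thus \eqref{eq:test} says that $E\ge\theta\|g\|\|V\|$. A subscript $k$ on $E$, $\Lambda$ and similar quantities refers to $P_k$. Define
\[
F_\beta(\lambda)=\lambda\,r(-\beta(\lambda-1)),\qquad \Delta_\beta(\lambda)=(1-2\sigma\beta)e(\lambda)-e(F_\beta(\lambda)).
\]
A Newton step of size $\alpha$ maps $\lambda_i$ to $F_\alpha(\lambda_i)$, and $\alpha$ is acceptable if and only if $\sum_i\Delta_\alpha(\lambda_i)\ge0$. The same holds for a gradient step, with $\alpha/\lambda_i^2$ in place of $\alpha$ for the $i$th eigenvalue. A direct computation gives
\begin{equation}\label{eq:gamma}
x(F_\beta(\lambda))=\big(1-\beta\gamma(t)\big)\,x(\lambda),\qquad t=\beta(\lambda-1),\qquad\gamma(t)=\frac1t\Big(\frac1{r(-t)}-1\Big),
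\end{equation}
with $\gamma(0)=1$. For the exponential map $\gamma(t)=(e^t-1)/t$, and for the second-order retraction
\begin{equation}\label{eq:gamma2}
\gamma(t)=1+\frac{t(1-t)}{1+(1-t)^2}.
\end{equation}

\begin{lemma}\label{le:basic}
Let $R$ be the exponential map or the second-order retraction.
\begin{itemize}
\item[(i)] If $0<\beta\le1/2$ and $\beta(\lambda-1)\le1$, then $\Delta_\beta(\lambda)\ge0$.
\item[(ii)] If $0<\beta\le1$ and $\lambda\le2$, then $F_\beta(\lambda)\le\max\{1,\lambda\}$ and $e(F_\beta(\lambda))\le e(\lambda)$.
\item[(iii)] If $\theta=0$ and $\Lambda_k\le2$, then $\Lambda_{k+1}\le2$ and $\|X(P_{k+1})\|\le\frac34\|X(P_k)\|$.
\end{itemize}
\end{lemma}
\begin{proof}
For both retractions, $\gamma$ maps $[-1,0]$ into $[3/5,1]$ and $[0,1]$ into $[1,7/4]$. In (i) we have $|t|\le1$, so $\gamma(2-\beta\gamma)\ge\gamma(2-\gamma/2)\ge1$. Hence $(1-\beta\gamma)^2\le1-\beta\le1-2\sigma\beta$, and \eqref{eq:gamma} gives (i). In (ii) we have $|1-\beta\gamma|\le1$. Moreover, $1-\beta\gamma\ge0$ if $\lambda\le1$, and $r(-t)\le1$ if $1\le\lambda\le2$. This proves (ii). In (iii), item (i) gives $\alpha_k\in\{1/2,1\}$, so $|1-\alpha_k\gamma|\le3/4$ for every eigenvalue.
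\end{proof}

\begin{theorem}\label{th:exp}
Let $R$ be the exponential map, $\theta=0$, $M^{-1}I\preceq P_0\preceq MI$ and $0<\varepsilon<1$. Then $\|X(P_k)\|\le\varepsilon$ for all $k\ge2\ln M+4\ln(\sqrt nM/\varepsilon)$.
\end{theorem}
\begin{proof}
Suppose $\Lambda_k>2$. By Lemma~\ref{le:basic}(i), $\alpha_k\ge\bar\alpha:=1/(2\Lambda_k-2)$. The function $\lambda e^{-\bar\alpha(\lambda-1)}$ is increasing on $[1,\Lambda_k]$, so every eigenvalue in this interval is mapped to at most $e^{-1/2}\Lambda_k$. The eigenvalues below $1$ are mapped to at most $1$. Hence $\Lambda_{k+1}\le e^{-1/2}\Lambda_k$, and $\Lambda_k\le2$ after at most $\max\{0,\lceil2\ln(M/2)\rceil\}\le2\ln M$ steps. We conclude by Lemma~\ref{le:basic}(iii), since $\|X(P_0)\|\le\sqrt nM$ and $\ln(4/3)>1/4$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Complexity with polynomial retractions}\label{sec:main}
%%%%%%%%%%%%%%%%%%%%%%%%%%
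In this section $R$ is the second-order retraction, except in Theorem~\ref{th:poly}. The lower bounds come from the following observation. One step can at best halve an eigenvalue, but it can roughly cube the ratio of two eigenvalues. The merit function hardly notices this growth, because $e(\lambda)\to1$ as $\lambda\to\infty$. While the method spends $s$ steps on an eigenvalue of size $2^s$, the next one therefore grows beyond $2^{2^s}$, and the process repeats.

\subsection{Lower bounds for the damped Newton method}
We first collect the properties of the scalar map $F_\alpha$.

\begin{lemma}\label{le:scalar}
Let $\alpha$ be dyadic, $\lambda>0$ and $t=\alpha(\lambda-1)$.
\begin{itemize}
\item[(i)] $\lambda/2\le F_\alpha(\lambda)\le\max\{2,\lambda\}^3$.
\item[(ii)] If $\mu\ge\max\{2,\lambda\}$, then $F_\alpha(\mu)\ge F_\alpha(\lambda)$.
\item[(iii)] If $\mu\ge\lambda$ and $t\ge1/2$, then $F_\alpha(\mu)/F_\alpha(\lambda)\ge\frac1{10}(\mu/\lambda)^3$. If $t\ge2$, the factor $\frac1{10}$ can be omitted.
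\item[(iv)] If $\lambda\ge2$, then $\Delta_\alpha(\lambda)\ge-2\sigma\alpha-2/\lambda$. If also $\alpha\le1/2$ and $t\le1$, then $\Delta_\alpha(\lambda)\ge\alpha(2-\alpha)e(\lambda)-2\sigma\alpha$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $r(-t)=\frac12(1+(1-t)^2)\ge\frac12$, and $r(-t)\le\max\{1,t^2/2\}$ for $t\ge0$. Together with Lemma~\ref{le:basic}(ii), this gives (i). Next,
\begin{equation}\label{eq:F}
F_\alpha'(\lambda)=1-\alpha-(2-\alpha)t+\tfrac32t^2,\qquad F_1(\lambda)=1+\tfrac12(\lambda-1)^2(\lambda-2).
\end{equation}
For $\alpha\le1/2$ the discriminant $\alpha^2+2\alpha-2$ is negative, so $F_\alpha$ is increasing. The map $F_1$ is at most $F_1(2)=1$ on $(0,2]$ and is increasing on $[2,\infty)$. This gives (ii).

For (iii), let $w(t)=r(-t)/t^2=(1/t-1/2)^2+1/4$ and $t'=\alpha(\mu-1)$. Since $t'/t\ge\mu/\lambda$, the quotient in (iii) is at least $(\mu/\lambda)^3w(t')/w(t)$. It remains to note that $1/4\le w\le5/2$ on $[1/2,\infty)$ and that $w$ is increasing on $[2,\infty)$.

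In (iv), $F_\alpha(\lambda)\ge1$ gives $e(F_\alpha(\lambda))\le1$, while $1-2/\lambda\le e(\lambda)\le1$. This is the first bound. The second follows from \eqref{eq:gamma}, because $0\le1-\alpha\gamma(t)\le1-\alpha$.
\end{proof}

By a \emph{block} we mean a group of eigenvalues, counted with multiplicity, that are consecutive in increasing order. The next lemma shows that progress on one block pays for any growth of the eigenvalues far above it.

\begin{lemma}\label{le:accept}
Suppose that step $k$ is a Newton step. Let $B$ be a nonempty block of $P_k$, let $U=\max B$, and let $H$ consist of all the eigenvalues that follow $B$. If
\[
\min B\ge16,\qquad|B|\ge2\sigma(|B|+|H|),\qquad\sum_{\lambda\in H}U/\lambda\le|B|/6,
\]
then $\alpha_k(U-1)>1/2$.
\end{lemma}
\begin{proof}
Let $\alpha$ be the dyadic number with $1/2<\alpha(U-1)\le1$. Then $\alpha\le1/16$ and $1/U<2\alpha$. For $\lambda\in B$ we have $(2-\alpha)e(\lambda)\ge\frac{31}{16}(\frac{15}{16})^2>\frac53$. Apply Lemma~\ref{le:basic}(i) to the eigenvalues that precede $B$, and Lemma~\ref{le:scalar}(iv) to those in $B$ and $H$. This yields
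\begin{equation}\label{eq:balance}
\sum_i\Delta_\alpha(\lambda_i)\ge\frac53\alpha|B|-2\sigma\alpha(|B|+|H|)-\sum_{\lambda\in H}\frac2\lambda\ge\frac53\alpha|B|-\alpha|B|-\frac23\alpha|B|=0 .
\end{equation}
Hence $\alpha$ is acceptable and $\alpha_k\ge\alpha$.
\end{proof}

We can now prove the main result. It makes no assumption on the eigenvalues below the first block.

\begin{theorem}\label{th:tower}
Let $R$ be the second-order retraction, $\theta=0$, $\kappa=\min\{6n,5/\sigma\}$, and let $s\ge1$ be an integer. Suppose that the largest eigenvalues of $P_0$ form nonempty consecutive blocks $B_1,\dots,B_h$, in increasing order, such that
\[
\min B_1\ge2^{s+3},\qquad|B_\ell|\ge2\sigma\sum_{j\ge\ell}|B_j|,\qquad\rho_\ell:=\frac{\min B_{\ell+1}}{\max B_\ell}\ge\kappa^{3^{1-\ell}}\qquad(1\le\ell<h).
\]
Then $\|X(P_k)\|\ge7/8$ for all $k\le\tow_{h-1}(s)$.
\end{theorem}
\begin{proof}
We use induction on $h$. By Lemma~\ref{le:scalar}(i) and (ii), the blocks keep their positions during the first $s$ steps. Moreover, $\min B_1\ge16$ at the iterations $k<s$, and $\min B_1\ge8$ at $k=s$. In particular $\|X(P_s)\|\ge7/8$, which settles the case $h=1$.

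Let $h\ge2$, and suppose that $\rho_1\ge\kappa$ at some iteration $k<s$, as is true for $k=0$. Put $H=B_2\cup\dots\cup B_h$. Since $|H|\le\min\{n,|B_1|/(2\sigma)\}$, we have $|H|/\kappa\le|B_1|/6$. Lemma~\ref{le:accept} then gives $\alpha_k(\max B_1-1)>1/2$. As $\kappa\ge10$, it follows that $\alpha_k(\lambda-1)\ge5$ for all $\lambda\in H$. By Lemma~\ref{le:scalar}(iii), the step replaces $\rho_1$ by at least $\rho_1^3/10\ge\rho_1^2\ge\kappa$, and it replaces each $\rho_\ell$ with $\ell\ge2$ by at least $\rho_\ell^3$.

This argument therefore applies to all $k<s$. At iteration $s$ we obtain
\[
\min B_2\ge8\kappa^{2^s}\ge2^{2^s+3},\qquad\rho_\ell\ge\kappa^{3^{2-\ell}}\quad(2\le\ell<h).
\]
So $P_s$ satisfies the hypotheses with the blocks $B_2,\dots,B_h$ and with $2^s$ in place of $s$. Since $\tow_{h-2}(2^s)=\tow_{h-1}(s)$ and $\|X(P_k)\|$ is nonincreasing, the induction is complete.
\end{proof}

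\begin{corollary}\label{cor:tower}
Let $R$ be the second-order retraction and $\theta=0$. There is a nonempty open set of matrices $P_0$ with $32I\preceq P_0\preceq32(5/\sigma)^{3/2}I$ such that $\|X(P_k)\|\ge7/8$ for all $k\le\tow_{h_\sigma(n)}(1)$.
\end{corollary}
\begin{proof}
Use the block sizes \eqref{eq:sizes} and $s=2$. The conditions $\min B_1>32$, $\rho_\ell>\kappa^{3^{1-\ell}}$ and $\Lambda_0<32\kappa^{3/2}$ define an open set. It is nonempty because $\sum_{\ell<h}3^{1-\ell}<3/2$. Finally, $\tow_{h-1}(2)=\tow_h(1)$.
\end{proof}

For $\sigma=10^{-3}$ and $n\le500$, this is a tower of $n$ twos, by \eqref{eq:height}. From the same initial points the exponential map needs $O(\log(n/\varepsilon))$ iterations. The next result shows that a better polynomial approximation of the exponential map does not remove the tower.

\begin{theorem}\label{th:poly}
Let $R$ be any polynomial retraction and $\theta=0$. There is a nonempty open set of matrices $P_0$ such that $\|X(P_k)\|\ge7/8$ for all $k\le\tow_{h_\sigma(n)}(1)$.
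\end{theorem}
\begin{proof}
The degree $d$ of $r$ is at least $2$, and there is $c\in(0,1)$ such that
\[
c(1+|t|)^d\le r(-t)\le c^{-1}(1+|t|)^d,\qquad t\in\mathbb R .
\]
Choose $t_0\in(0,1)$ so that $\gamma(t)(2-\alpha\gamma(t))\ge1.9$ for $|t|\le t_0$ and $0\le\alpha\le t_0$. Put
\[
K=\max\left\{16,\ 3/(\sigma t_0),\ c^{-2}(4/t_0)^d\right\}.
\]
The eigenvalues may now change order, so we regard $B_1,\dots,B_h$ as fixed groups of eigenvalues followed along the iteration. Let $H_\ell=\bigcup_{j>\ell}B_j$, let $U_\ell$ be the largest eigenvalue outside $H_\ell$, and let $\rho_\ell=\min H_\ell/U_\ell$. We claim that the conclusion of Theorem~\ref{th:tower} holds if the sizes $|B_\ell|$ are as in that theorem, $\min B_1\ge K^{s+1}$, and $\rho_\ell\ge K$ for all $\ell<h$. With the sizes \eqref{eq:sizes}, $s=2$ and strict inequalities, the claim proves the theorem.

Since $r\ge c\ge1/K$, we have $\min B_1\ge K$ for $k\le s$. This settles the case $h=1$. Let $h\ge2$, and suppose that all $\rho_\ell\ge K$ at an iteration $k<s$. Let $\alpha$ be dyadic with $t_0/2<\alpha(U_1-1)\le t_0$. By \eqref{eq:gamma}, every eigenvalue outside $H_1$ satisfies $\Delta_\alpha(\lambda)\ge(1.9-2\sigma)\alpha e(\lambda)\ge0$. For $\lambda\in B_1$ this is at least $(5/3-2\sigma)\alpha$, because $1.9(15/16)^2>5/3$. For $\lambda\in H_1$ we have $F_\alpha(\lambda)\ge1$, so $\Delta_\alpha(\lambda)\ge-2\sigma\alpha-2/\lambda$. Furthermore,
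\[
\sum_{\lambda\in H_1}\frac2\lambda\le\frac{|B_1|}{\sigma KU_1}\le\frac{2\alpha|B_1|}{\sigma Kt_0}\le\frac23\alpha|B_1| .
\]
Thus \eqref{eq:balance} holds, and $T:=\alpha_k(U_\ell-1)\ge t_0/2$ for each $\ell<h$. If $\lambda\le U_\ell$ and $\mu\ge\rho_\ell U_\ell$, then $|\alpha_k(\lambda-1)|\le T$ and $\alpha_k(\mu-1)\ge\rho_\ell T$. Therefore
\[
\frac{F_{\alpha_k}(\mu)}{F_{\alpha_k}(\lambda)}\ge c^2\rho_\ell\Big(\frac{\rho_\ell T}{1+T}\Big)^d\ge c^2(t_0/4)^d\rho_\ell^3\ge\rho_\ell^2 .
\]
So each of the first $s$ steps at least squares every $\rho_\ell$, and $\min B_2\ge K^{2^s+1}$ at iteration $s$. The claim follows by induction on $h$.
\end{proof}

\subsection{An upper bound for the damped Newton method}
We now show that the eigenvalues do return, and that the height in Corollary~\ref{cor:tower} has the right order in $n$. Throughout this subsection we assume
\begin{equation}\label{eq:ass}
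\theta=0,\qquad8\sigma n\le1,\qquad P_0\succeq I .
\end{equation}
By \eqref{eq:F}, an eigenvalue $\lambda\ge1$ is mapped to at least $25/27$. An eigenvalue below $1$ increases. Hence all eigenvalues remain at least $25/27$.

For any $P$, let $m$ be the number of eigenvalues greater than $2$, and put
\begin{equation}\label{eq:SW}
S=\sum_{\lambda_i\le2}e(\lambda_i),\qquad W=\sum_{\lambda_i>2}(1-e(\lambda_i)),\qquad\eta=(1-\sigma)S-\sigma m .
\end{equation}
Then $E=S+m-W$, and each term of $W$ lies between $3/(2\lambda_i)$ and $2/\lambda_i$. By Lemma~\ref{le:basic}(ii), $m$ is nonincreasing along the iteration. An \emph{epoch} is a maximal interval of indices on which $m$ is constant and positive. There are at most $n$ epochs, and $\eta_k$ is nonincreasing in each. In an epoch we have $1/4\le E_k\le n$. So \eqref{eq:armijo} gives, for $k\le l$ in the same epoch,
\begin{equation}\label{eq:budget}
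\prod_{j=k}^{l-1}(1-2\sigma\alpha_j)\ge\frac1{4n},\qquad\sum_{j=k}^{l-1}\alpha_j\le\frac{\ln(4n)}{2\sigma}\le\sigma^{-2}.
\end{equation}
The next lemma prevents all the large eigenvalues from escaping together.

\begin{lemma}\label{le:window}
There is an absolute constant $\tau_0>0$ such that, under \eqref{eq:ass}, the following hold for $k\le l$ in the same epoch.
\begin{itemize}
\item[(i)] If $\eta_k\le0$, then $W_l\ge W_k/(4n)$.
\item[(ii)] If $\eta_l\ge0$ and $\sum_{j=k}^{l-1}\alpha_j\le\tau_0$, then $W_l\ge10^{-4}W_k$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $S_j(\beta)$ and $W_j(\beta)\ge0$ be the sums in \eqref{eq:SW}, taken over the same eigenvalues, after a trial step of size $\beta$ from $P_j$. Put $\psi_j(\beta)=S_j-S_j(\beta)-2\sigma\beta(S_j+m)$. Then $\beta$ is acceptable if and only if
\begin{equation}\label{eq:W}
W_j(\beta)\ge(1-2\sigma\beta)W_j-\psi_j(\beta).
\end{equation}
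In particular, $\psi_j(\beta)<W_j$ for every dyadic $\beta>\alpha_j$.

For $\lambda\le2$, formula \eqref{eq:gamma2} gives $0<\gamma(t)\le1+\beta/2$. Hence $(1-\beta\gamma(t))^2\ge1-2\beta$. Indeed, this is trivial for $\beta\ge1/2$, and otherwise the left side is at least $(1-\beta-\beta^2/2)^2\ge1-2\beta$. It follows that
\begin{equation}\label{eq:psi}
\psi_j(\beta)\le2\beta\eta_j .
\end{equation}
Item (i) is a consequence of \eqref{eq:budget}, \eqref{eq:W} and \eqref{eq:psi}.

For (ii), we replace $k$ by an index in $[k,l]$ at which $W$ is largest, and we may then assume $k<l$. Since $\eta_k\ge0$, we have $S_k>0$. Put
\[
\tau=\sum_{j=k}^{l-1}\alpha_j,\qquad q=\sum_{j=k}^{l-1}\alpha_j^2,\qquad a=\frac{\eta_k}{S_k},\qquad c=\frac1{S_k}\sum_{\lambda_i\le2}(2-\lambda_i)e(\lambda_i)\in\Big[0,\frac{29}{27}\Big],
\]
where the last sum is evaluated at $P_k$. All the constants in the $O$-terms below are absolute. For $\lambda\le2$, \eqref{eq:gamma2} gives
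\[
(1-\beta\gamma(t))^2=1-2\beta+(2-\lambda)\beta^2+O(\beta^3).
\]
Between $k$ and $l$, each such $\lambda$ changes by $O(\tau)$, and $e(\lambda)$ changes by a factor $1+O(\tau)$. Thus, for $k\le j\le l$ and $0<\beta\le3\tau$,
\[
\frac{\eta_j}{S_k}=a-2(1-\sigma)\sum_{i=k}^{j-1}\alpha_i+O(\tau^2),\qquad\frac{\psi_j(\beta)}{S_k}=2\beta\frac{\eta_j}{S_k}-c\beta^2+O(\tau^3).
\]
Since $\eta_l\ge0$ and $2(1-\sigma)\ge7/4$, we get $a\ge1.7\tau$ if $\tau_0$ is small. Summing over $j$ and using $q\le\tau^2$ and $c\le2(1-\sigma)$, we also get
\[
\frac1{S_k}\sum_{j=k}^{l-1}\psi_j(\alpha_j)=2a\tau-2(1-\sigma)(\tau^2-q)-cq+O(\tau^3)\le2a\tau-c\tau^2+O(\tau^3).
\]
Let $\beta$ be the dyadic number in $(1.05\tau,2.1\tau]$. Then $c(\beta+\tau)\le3.33\tau\le1.96a$. For small $\tau_0$ it follows that
\[
\psi_k(\beta)-\sum_{j=k}^{l-1}\psi_j(\alpha_j)\ge S_k\big[(\beta-\tau)(2a-c(\beta+\tau))-O(\tau^3)\big]\ge\frac{a\tau S_k}{1000}\ge\frac{\psi_k(\beta)}{5000},
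\]
where the last inequality uses \eqref{eq:psi}. Since $\beta>\alpha_k$, we have $\psi_k(\beta)<W_k$, and so $\sum_j\psi_j(\alpha_j)\le(1-1/5000)W_k$. Finally, we sum \eqref{eq:W} over $j$ and use $W_j\le W_k$. This gives $W_l\ge(1/5000-2\sigma\tau)W_k$, which proves (ii) if $\tau_0\le10^{-4}$.
\end{proof}

\begin{theorem}\label{th:upper}
There is an absolute constant $C$ with the following property. Let $R$ be the second-order retraction, $\theta=0$, $8\sigma n\le1$, $I\preceq P_0\preceq MI$ and $0<\varepsilon<1$. Put $Y=\max\{M,2^{C/\sigma^2}\}$. Then $\|X(P_k)\|\le\varepsilon$ for all $k\ge\tow_{3n}(Y)+4\ln(\sqrt n/\varepsilon)$.
\end{theorem}
\begin{proof}
Consider an epoch at whose first index $\Lambda\le Z$, where $Z\ge2^{C/\sigma^2}$. Let $\mu_k$ be the smallest eigenvalue of $P_k$ greater than $2$, so that $1/\mu_k\le W_k\le2n/\mu_k$. Cut the indices with $\eta_k\ge0$, from left to right, into maximal intervals to which Lemma~\ref{le:window}(ii) applies. The indices with $\eta_k<0$ form one more interval. By \eqref{eq:budget}, there are at most $J=2+\sigma^{-2}/\tau_0$ intervals. Within each of them, Lemma~\ref{le:window} shows that $\mu_k$ grows by a factor of at most $2\cdot10^4n^2$, which is at most $Z$ for large $C$. From one interval to the next, $\mu_k$ is at most cubed. Hence $\mu_k\le Z^{6^J}$ throughout the epoch.

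Next we bound $\alpha_k$ from below. Starting from $\mu_k$, go up the spectrum of $P_k$ as long as the next eigenvalue is less than $64n$ times the current one. We stop at some $U\le(64n)^n\mu_k$, and every larger eigenvalue is at least $64nU$. Let $\alpha$ be the dyadic number in $(1/(2U),1/U]$. We have $(2-\alpha)e(\mu_k)\ge3/8$, so Lemmas~\ref{le:basic}(i) and \ref{le:scalar}(iv) give
\[
\sum_i\Delta_\alpha(\lambda_i)\ge\frac38\alpha-2\sigma n\alpha-\frac{2n}{64nU}\ge\Big(\frac38-\frac14-\frac1{16}\Big)\alpha>0 .
\]
Thus $\alpha_k\ge1/(2U)$. By \eqref{eq:budget}, the epoch has at most $1+2\sigma^{-2}(64n)^nZ^{6^J}$ indices. As $n\le1/\sigma$, this is at most $Z^{\sqrt Z}\le2^Z$ for large $C$. By Lemma~\ref{le:scalar}(i), at the first index after the epoch we have $\log_2\Lambda\le3^{Z^{\sqrt Z}}\log_2Z$, and hence $\Lambda\le\tow_3(Z)$ for large $C$.

We apply this with $Z=Y,\tow_3(Y),\dots,\tow_{3n-3}(Y)$. The epochs together have at most $n\tow_{3n-2}(Y)\le\tow_{3n}(Y)$ indices. After them $\Lambda_k\le2$, and Lemma~\ref{le:basic}(iii) completes the proof.
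\end{proof}

\subsection{Modified damped Newton method}
We now let $\theta>0$. The test \eqref{eq:test} rejects the Newton direction when the large eigenvalues are far apart, and this is enough to remove the tower.

\begin{theorem}\label{th:angleupper}
Let $R$ be the second-order retraction, $0<\theta\le1$, $M^{-1}I\preceq P_0\preceq MI$ and $0<\varepsilon<1$. Put $D=1+\sqrt nM$ and $Q=32nD^4/\theta^2$. Then $\Lambda_k\le Q^{3n+3}$ for all $k$, and $\|X(P_k)\|\le\varepsilon$ for all $k\ge\sigma^{-1}Q^{6n+7}\ln(D/\varepsilon)$.
\end{theorem}
\begin{proof}
Since $\|X(P_k)\|\le D-1$, all eigenvalues are at least $1/D$. Put $A=2D^2/\theta$, so that $Q=8nA^2$. Call a Newton step \emph{high} if $\Lambda_k\ge Q$. Every other step satisfies $\Lambda_{k+1}\le\max\{\Lambda_k,Q^3\}$. For Newton steps this is Lemma~\ref{le:scalar}(i). A gradient step does not increase an eigenvalue $\lambda\ge1$, and it maps $\lambda<1$ to at most $r(D^2)\le Q$.

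At a high step $\|V\|\ge\Lambda/2$, so \eqref{eq:test} gives $\|g\|\le A/\Lambda$. By \eqref{eq:norms}, every eigenvalue greater than $2$ is then at least $\Lambda/(2A)$. In the notation \eqref{eq:SW}, we also have $S\le4\|g\|^2\le1/(2\Lambda)$. With $\omega=\sum_{\lambda_i>2}1/\lambda_i$, it follows that
\begin{equation}\label{eq:level}
1/\Lambda\le\omega\le m-E\le2\omega\le4nA/\Lambda<1 .
\end{equation}
Suppose that $\alpha_k(\lambda_i-1)\ge4$ for all $\lambda_i>2$. Then these eigenvalues are multiplied by at least $5$, and $E_{k+1}\ge m-2\omega/5>E_k$, which is impossible. Hence $\alpha_k\le16A/\Lambda_k$, and so $\Lambda_{k+1}\le128A^2\Lambda_k$.

By \eqref{eq:level}, $m=\lceil E\rceil$ at every high step. As $E_k$ is nonincreasing, the high steps fall into at most $n$ successive groups with constant $m$. If $k<l$ belong to the same group, then \eqref{eq:level} and $E_l\le E_k$ give $\Lambda_l\le4nA\Lambda_k$. Before the first group we have $\Lambda\le Q^3$, and each group multiplies this bound by at most $512nA^3\le Q^3$. Therefore $\Lambda_k\le\bar\Lambda:=Q^{3n+3}$ for all $k$.

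Lemma~\ref{le:basic}(i) now gives $\alpha_k\ge1/(2\bar\Lambda)$ at Newton steps and $\alpha_k\ge1/(4D^2)$ at gradient steps. Since $\|g\|^2\ge E/\bar\Lambda^2$, in both cases \eqref{eq:armijo} yields $E_{k+1}\le(1-\sigma/(2D^2\bar\Lambda^2))E_k$. The iteration bound follows from $4D^2\le Q$.
\end{proof}

The exponential dependence on $n$ cannot be removed. To prove this, we need some properties of gradient steps.

\begin{lemma}\label{le:grad}
If $P_k\succeq I$, then a gradient step has $\alpha_k=1$. It maps each eigenvalue $\lambda$ to $G(\lambda):=F_{1/\lambda^2}(\lambda)$, and
\begin{equation}\label{eq:G}
\max\{1,\lambda-1\}\le G(\lambda)\le\lambda-x(\lambda)/2 .
\end{equation}
Moreover, for dyadic $\alpha$ and $t=\alpha(\lambda-1)$,
\begin{equation}\label{eq:logder}
1\le\frac{\lambda G'(\lambda)}{G(\lambda)}\le1+\frac1\lambda\quad\text{if }\lambda\ge2,\qquad\quad3\le\frac{\lambda F_\alpha'(\lambda)}{F_\alpha(\lambda)}\le3+\frac4{t-1}\quad\text{if }t\ge2 .
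\end{equation}
\end{lemma}
\begin{proof}
We have $G(\lambda)=\lambda-x(\lambda)+x(\lambda)^2/(2\lambda)$, which gives \eqref{eq:G} for $\lambda\ge1$. Let $u=(\lambda-1)/\lambda^2\in[0,1/4]$. Since $\gamma(u)\ge1$, we get $0\le x(G(\lambda))\le(1-\lambda^{-2})x(\lambda)$. Hence $\Delta_{1/\lambda^2}(\lambda)\ge0$, and the unit step is acceptable. The bounds \eqref{eq:logder} follow from $r(-u)\ge1-u$ and the identities
\[
\frac{\lambda G'(\lambda)}{G(\lambda)}=1+\frac{(1-u)(\lambda-2)}{\lambda^2r(-u)},\qquad\frac{\lambda F_\alpha'(\lambda)}{F_\alpha(\lambda)}=1+\frac{2(t+\alpha)(t-1)}{1+(t-1)^2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:anglelower}
Let $R$ be the second-order retraction, $h=h_\sigma(n)\ge3$ and $0<\theta\le\min\{\sigma,(100n)^{-2}\}$. There is $P_0$ with $I\preceq P_0\preceq\theta^{-5/4}I$ such that $\|X(P_k)\|\ge7/8$ for all $k\le\theta^{2-h}$.
\end{theorem}
\begin{proof}
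Put $\rho=\theta^{-1/2}\ge100n$. Take blocks $B_1,\dots,B_h$ of sizes \eqref{eq:sizes}, where all the eigenvalues in $B_i$ have a common value $\mu_i$. Write $y_i=\log_\rho(\mu_{i+1}/\mu_i)$. We choose $P_0$ with $\mu_1=\rho$ and $y_i=3^{1-i}$, so that $\mu_h\le\rho^{5/2}=\theta^{-5/4}$. For $1\le\ell<h$, we say that \emph{round $\ell$ starts} at an iteration if \eqref{eq:test} holds there and
\begin{itemize}
\item[(a)] $\mu_i\in[1,2]$ for $i<\ell$, and $\mu_\ell\ge\rho^{2\ell-1}$;
\item[(b)] $3^{\ell-i}\le y_i\le3^{\ell-i}(1+10/\rho)^{\ell-1}$ for $\ell\le i<h$.
\end{itemize}
Condition (b) implies $\mu_h/\mu_\ell\le\rho^{5/3}$, because $\frac32e^{1/10}<\frac53$. Round $1$ starts at $k=0$, since \eqref{eq:norms} gives $\|g\|\|V\|\le E\mu_h/\mu_1\le E/\theta$. We now follow a round $\ell<h$. It consists of one Newton step and many gradient steps.

\emph{The Newton step.} Lemma~\ref{le:accept} applies to $B_\ell$, as $n/\rho\le1/6$. So $\alpha_k(\mu_\ell-1)>1/2$. We claim that $\alpha_k\le1/2$. A unit step increases $\mu_\ell,\dots,\mu_h$, so it lowers $E$ by at most $S$, defined in \eqref{eq:SW}. If $\ell=1$, then $S=0$. If $\ell\ge2$, then $\|V\|\ge\rho^4/2$, and \eqref{eq:test} gives $S\le4\|g\|^2\le16n^2\theta^2<\sigma$. In both cases $S<2\sigma E$, which proves the claim.

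By \eqref{eq:F} and Lemma~\ref{le:basic}(ii), the values $\mu_i$ with $i<\ell$ therefore stay in $[1,2]$. Let $L$ and $L'$ be the new values of $\mu_\ell$ and $\mu_{\ell+1}$. Lemma~\ref{le:scalar} gives
\begin{equation}\label{eq:L}
L\ge\rho^{2\ell-1}/2,\qquad L'\ge\rho^3L/10\ge\rho^3 .
\end{equation}
Before the step, every $\lambda\ge\mu_{\ell+1}$ had $t\ge\rho/2$. So, by \eqref{eq:logder}, each $y_i$ with $i>\ell$ has been multiplied by a factor in $[3,3(1+4/\rho)]$.

\emph{The gradient steps.} Let $N=\lfloor L'/\rho\rfloor$. By \eqref{eq:L}, $N\ge8L$ and $N\ge(L')^{2/3}/2$. Suppose that $j\le N$ gradient steps have followed the Newton step. By \eqref{eq:G}, all eigenvalues are at least $1$ and $L'/2\le\mu_{\ell+1}\le L'$. By \eqref{eq:logder}, each $y_i$ with $i>\ell$ has been multiplied by a further factor in $[1,e^{2/\rho}]$. Since $(1+4/\rho)e^{2/\rho}\le1+10/\rho$, condition (b) holds with $\ell+1$ in place of $\ell$.

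As long as $\mu_\ell\ge2$, we have $\|g\|\ge1/(2L)$ and $\|V\|\ge L'/4$. Then $\theta\|g\|\|V\|\ge\rho/80>n\ge E$, and the test fails. By \eqref{eq:G}, at least $L-2$ gradient steps are thus taken, and the test cannot hold again before $\mu_\ell<2$.

On the other hand, the test holds if $j=N$ is reached. Indeed, by \eqref{eq:G}, $\mu_\ell$ is at most $2$ after at most $4L\le N/2$ steps. Each later step multiplies $\mu_i-1$, for $i\le\ell$, by at most $3/4$. At $j=N$ we then have $\mu_i-1\le(3/4)^{N/2}\le(L')^{-2}$ for $i\le\ell$, where we used $L'\ge10^6$. Since $E\ge1/2$, \eqref{eq:norms} gives
\[
\|g\|^2\le\frac n{(L')^4}+\frac E{\mu_{\ell+1}^2}\le\frac{3E}{\mu_{\ell+1}^2},\qquad\|g\|\|V\|\le\sqrt3\,E\frac{\mu_h}{\mu_{\ell+1}}\le\sqrt3\rho^{5/3}E\le\frac E\theta .
\]

So the test holds again for some first $j\le N$. At that iteration $\mu_\ell<2$ and $\mu_{\ell+1}\ge L'/2\ge\rho^{2\ell+1}$, so round $\ell+1$ starts there if $\ell+1<h$. By induction, round $h-1$ takes place. It contains at least $\rho^{2h-3}/2-2\ge\rho^{2h-4}=\theta^{2-h}$ gradient steps, throughout which $\mu_h\ge8$.
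\end{proof}

\begin{corollary}\label{cor:angle}
Let $R$ be the second-order retraction, $3\le n\le1/(2\sigma)$ and $0<\theta\le\min\{\sigma,(100n)^{-2}\}$. Over the initial points $I\preceq P_0\preceq\theta^{-5/4}I$, the largest number of iterations needed to reach $\|X(P_k)\|\le1/2$ lies between $\theta^{2-n}$ and $\theta^{-Cn}$, where $C$ is an absolute constant.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{th:angleupper} and \ref{th:anglelower}, noting that $h_\sigma(n)=n$ and $\max\{n,1/\sigma\}\le1/\theta$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}\label{sec:ex}
%%%%%%%%%%%%%%%%%%%%%%%%%%
The two examples below show that slow convergence requires neither a large dimension nor a carefully chosen initial point. In both, $\theta=0$. The iteration counts are proved bounds, not measurements.

\subsection{A $3\times3$ matrix}
\begin{proposition}
Let $\theta=0$, $\sigma\le1/6$ and $P_0=\diag(10^2,10^3,10^4)$. With the exponential map, $\|X(P_{68})\|\le10^{-6}$. With the second-order retraction, $\|X(P_k)\|\ge7/8$ for all $k\le10^{24}$.
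\end{proposition}
\begin{proof}
For the exponential map, the proof of Theorem~\ref{th:exp} gives $\Lambda_{18}\le2$, and $\sqrt3(3/4)^{50}<10^{-6}$.

For the retraction, Lemma~\ref{le:accept} applies with $B=\{\lambda_1\}$ at $k=0,1,2$. By Lemma~\ref{le:scalar}(iii), the ratios $\lambda_2/\lambda_1$ and $\lambda_3/\lambda_2$ are at least $10^{(3^k+1)/2}$ for $k\le3$. At $k=3$ we thus have $\lambda_2\ge12.5\cdot10^{14}>2^{50}$. So Lemma~\ref{le:accept} applies with $B=\{\lambda_2\}$ at $k=3,\dots,49$, and the bound on $\lambda_3/\lambda_2$ persists up to $k=50$. There $\lambda_3\ge8\cdot10^{3^{50}/2}>8\cdot2^{10^{24}}$. Each further step at most halves $\lambda_3$.
\end{proof}

\subsection{Random initial points}
Let $P_0=\Xi\Xi^T/n$, where $\Xi$ is an $n\times n$ matrix of independent standard normal entries. We use two classical facts about the limit $n\to\infty$. First, the empirical distribution of the eigenvalues of $P_0$ converges weakly, in probability, to the law with density $(2\pi)^{-1}\sqrt{(4-\lambda)/\lambda}$ on $(0,4)$ \cite{MP1967}. Second, $n^2\lambda_{\min}(P_0)$ converges in distribution to a random variable with a density on $(0,\infty)$ \cite{Edelman1988}.

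\begin{proposition}
Fix $\theta=0$, $\sigma\le1/4$, $0<\varepsilon<1$ and an integer $h\ge2$. With probability tending to one as $n\to\infty$, the following hold. With the exponential map, $\|X(P_k)\|\le\varepsilon$ after $O(\log(n/\varepsilon))$ iterations. With the second-order retraction, $\|X(P_k)\|\ge7/8$ for all $k\le\tow_{h-1}(n)$.
\end{proposition}
\begin{proof}
All the statements below hold with probability tending to one. We have $n^{-3}\le\lambda_{\min}(P_0)\le n^{-1.9}$. Also $\Lambda_0\le\tr P_0\le n^3$, by Markov's inequality. The first assertion follows from Theorem~\ref{th:exp}.

For the second, choose $3<c_0<a_1<c_1<\dots<a_{h-1}<c_{h-1}<4$ so that the limit law gives more mass to $(c_{\ell-1},a_\ell)$ than to $[a_\ell,\infty)$, for each $\ell<h$. Each interval $[a_\ell,c_\ell]$ contains an open subinterval of length $(c_\ell-a_\ell)/(n+1)$ that is free of eigenvalues. Cutting at these subintervals, we split the eigenvalues above $c_0$ into nonempty blocks $B_1,\dots,B_h$. They satisfy $|B_\ell|\ge\frac12\sum_{j\ge\ell}|B_j|$ and $\rho_\ell\ge1+\delta/n$, where $\delta>0$ depends only on $h$.

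By \eqref{eq:gamma2}, $|1-\gamma(t)|\le2/5$ for $|t|\le1$. So a unit step maps $E$ to at most $4E/25+n$, and it is acceptable whenever $E\ge4n$. A step multiplies an eigenvalue below $1$ by at most $5/2$. During the first $k_0=\lceil\frac32\log_3n\rceil$ steps, we therefore have $\lambda_{\min}\le\frac52n^{1.26-1.9}$, and hence $E\ge4n$ for large $n$. Thus these are unit steps.

Since $F_1(3)=3$, Lemma~\ref{le:scalar}(iii) shows that each of these steps at least cubes every $\rho_\ell$ and the ratio $\min B_1/3$. As $3^{k_0}\ge n^{3/2}$, at iteration $k_0$ we have $\rho_\ell\ge6n$ and $\min B_1\ge2^{n+3}$ for large $n$. Theorem~\ref{th:tower} now applies to $P_{k_0}$ with $s=n$.
\end{proof}

\begin{remark}
If $\theta=0$ and $\|X(P_k)\|\ge7/8$, then \eqref{eq:armijo} gives $\sum_{j<k}\alpha_j\le\sigma^{-1}\ln(\frac87\|X(P_0)\|)$. Most stepsizes in the runs above are therefore extremely small. This is the symptom reported in \cite[Section 5.3]{BFF}, although we have not analyzed the particular initial points used there.
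\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:concl}
%%%%%%%%%%%%%%%%%%%%%%%%%%
The convergence theorem of \cite{BFF} for the damped Newton method with a general retraction cannot be strengthened to an iteration bound that is elementary in the dimension and in the initial data. This is so even for a Gaussian likelihood, a second-order retraction and initial eigenvalues in a fixed interval. The cause is the combination of a retraction that turns back on long tangent vectors with a merit function whose sublevel sets are unbounded. For this problem and this retraction, the angle test of \cite{BFF} replaces the tower by a single exponential, and Corollary~\ref{cor:angle} shows that for small $\theta$ it does no better. Two questions remain open. We have no upper bound for the damped method when $n>1/(8\sigma)$ or $P_0\not\succeq I$. Also, our lower bound for the modified method does not cover values of $\theta$ close to one, such as those used in the experiments of \cite{BFF}.

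\end{document}
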